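# Global Decomposition in Polynomial Time for Semialgebraic Single-Leader Multi-Follower Games with Blocks of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-leader multi-follower games whose followers solve convex two-stage stochastic programs with semialgebraic data and compact, continuously varying feasible sets. The numbers of followers and scenarios are arbitrary. The number of prices, the dimension of each decision block and the number of aggregates seen by the leader are fixed. We show that a globally $\varepsilon$-optimal solution, with $\varepsilon$-optimal responses, can be computed in time polynomial in the input length and in $\log(1/\varepsilon)$. If first-stage costs are strictly convex and recourse solutions are unique, the guarantee holds for the exact responses.

The main tool is an elimination theorem for expressions built from continuous semialgebraic functions by arbitrarily long sums and by minimization, maximization and integration over boxes. If the depth and the number of variables in scope are bounded, a uniform piecewise polynomial approximation can be computed within the same time bound.

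Two further results follow. Unless P = NP, bounded treedepth characterizes the subgraph-closed sparsity patterns for which polynomial optimization admits such a time bound. Stochastic Walrasian $\varepsilon$-equilibria can also be computed within it, for any number of agents and scenarios, when endowments, preference weights and activity inputs are positive, some agent does not produce, the numbers of goods and activities are fixed, and the utilities are CES with a fixed common rational elasticity of at least $1/2$.

**Keywords** Decomposition · Bilevel optimization · Stochastic equilibrium · Global optimization · Semialgebraic functions · Treedepth

## 1 Introduction and motivation

A leader announces a price $p\in\Pi\subset\mathbb R^q$. Each follower $a$ in a finite set $\mathcal A$ then chooses a first-stage decision $x^0\in\mathbb R^n$, and a recourse decision $x^s\in\mathbb R^n$ for each scenario $s$ in a finite set $\mathcal S$, by solving

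$$
\min_x\Big\{f_a(x,p):=f_a^0(x^0,p)+\sum_{s\in\mathcal S}f_a^s(x^s,p)\ :\ x^0\in X_a^0(p),\ \ x^s\in X_a^s(x^0,p)\Big\}.\tag{1}
$$

The probabilities are included in the costs $f_a^s$. The leader observes $m$ aggregates, such as the excess demands of $m$ goods,

$$
y(p,x):=\sum_{a\in\mathcal A}\ \sum_{s\in\{0\}\cup\mathcal S}A_a^s(x_a^s,p)\in\mathbb R^m,
$$

and solves

$$
V^*:=\min_{p,x}\big\{F(p,y(p,x))\ :\ p\in\Pi,\ \ x_a\text{ solves (1) for all }a\in\mathcal A\big\}.\tag{2}
$$

Borges, Sagastizábal and Solodov [4] decompose games of this kind across agents and scenarios by smoothing the solution mappings. They prove epigraphical convergence when the responses are unique. The smoothed problems remain nonconvex and are solved locally, and on their stochastic Walrasian instance the method stops at a price that does not clear the market. Later work on smoothing [12, 19] concerns gradients and stationary points.

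We ask whether the decomposable structure makes the *global* problem tractable, in the sense in which convex programming is tractable. The running time should be polynomial in the number of agents, the number of scenarios and the number of correct digits.

Some dimensions must be bounded, since bilevel linear programming is NP-hard even with one leader variable [20]. We therefore fix $q$, $n$ and $m$. The usual tools still fall short.

- A grid over the prices has size exponential in the number of digits.
- Fast evaluation of the objective is not enough, because maximizing a smooth, polynomial-time computable function of one variable can be NP-hard [14].
- Exact quantifier elimination fails on long sums. The function $\sum_{i=1}^N\sqrt{p+i}$ already has algebraic degree $2^N$.

In (1)–(2) the last difficulty occurs twice. Each follower minimizes a long sum over scenarios, and the leader optimizes over a long sum of the resulting responses.

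We overcome it by returning to piecewise *polynomials* after every elimination step, since these can be added without increasing the degree. Theorem 1 shows that, in fixed dimension, any bounded semialgebraic function can be converted to this form, outside a small set, at a cost polynomial in both its description and the number of digits. The dependence on the degree is polynomial too, so the conversion can be repeated. This gives the following results, each in time polynomial in the input length and $\log(1/\varepsilon)$.

1. **Elimination (Theorem 2).** Expressions of bounded depth and width, formed from continuous semialgebraic functions by sums, minima, maxima and integrals over boxes, can be uniformly approximated and globally minimized.
2. **Sparse optimization (Theorem 3).** Nonconvex semialgebraic problems of bounded treedepth on a box can be solved to $\varepsilon$-feasibility and $\varepsilon$-optimality. On every other subgraph-closed class of interaction graphs this task is NP-hard.
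3. **Games (Theorem 6).** For fixed $q,n,m$ and convex semialgebraic followers with continuous compact feasible sets, problem (2) can be solved globally, with $\varepsilon$-optimal responses. Strictly convex first-stage costs and unique recourse solutions give the guarantee for exact responses.
4. **Equilibria (Theorem 8).** Approximate equilibria of the stochastic Walrasian model of [4, 11] can be computed for any number of agents and scenarios, although the price dimension is then unbounded. This requires fixed numbers of goods and activities, a fixed rational elasticity of at least $1/2$, and the positivity conditions of Assumption 7.

The closest general result we know is that of Bienstock and Muñoz [2]. They solve polynomial problems of bounded treewidth in time polynomial in $1/\varepsilon$, and show that $\log(1/\varepsilon)$ is impossible in that class unless P = NP. Theorem 3 identifies the sparsity patterns for which this exponential improvement is possible. Khajavirad [13] solves a class of sparse box-constrained problems exactly, using a unit-cost algebraic model for degrees above two. Our bounds count bit operations. Bilevel linear programs with one follower of fixed dimension are known to be polynomial [10]. For the volume of a given semialgebraic set, a cost almost linear in the number of digits is obtained in [15].

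The approximation argument borrows geometric refinement near singularities from $hp$-approximation and from Yomdin's analytic parametrizations [22]. Binyamini and Novikov [3] obtain parametrizations with bounds polynomial in the degree. Such parametrizations use charts adapted to the given set. To add many functions and then eliminate again, we need polynomials in the original coordinates, together with a bound on the bit cost. We prove this directly.

Section 2 collects preliminary facts. Section 3 proves the elimination theorem and the result on treedepth. Sections 4 and 5 treat games and stochastic equilibria, and Section 6 discusses limitations.

## 2 Background material

We write $\operatorname{vol}$ for Lebesgue measure. The cube $[0,1]^0$ is a point of measure one. Tolerances are rational numbers in $(0,1)$, written in binary and counted in the input. Thus, for $\varepsilon=2^{-L}$, *polynomial time* means polynomial in $L$ and in the length of the other data.

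### 2.1 Semialgebraic computations in fixed dimension

A semialgebraic set is given by a *description*, that is, a quantifier-free formula in integer polynomials written densely. Degrees are not assumed bounded. Functions and set-valued maps are given by descriptions of their graphs. We use the following classical facts; see [8] and [1, Chapters 11 and 14].

**Proposition 1** *If the total number of variables is fixed, the following tasks take polynomial time.*

(i) *Eliminating the quantifiers from a prenex formula.*

(ii) *Computing a cylindrical algebraic decomposition (CAD) adapted to any finite list of semialgebraic sets, with a description and an algebraic sample point for each cell.*

(iii) *Computing resultants, squarefree parts, and rational approximations of real algebraic numbers.*

A *piecewise polynomial* on a box is a finite semialgebraic partition of the box, with a rational polynomial on each piece. It need not be continuous. By (ii), any number of such partitions have a common refinement of polynomial size. Hence *the sum of any number of piecewise polynomials can be computed in polynomial time*.

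**Proposition 2** *In fixed dimension, let $\varphi,\psi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $\psi=0$ wherever $\varphi=0$. Given $\delta$, one can compute in polynomial time a rational $\tau>0$ such that $\varphi\le\tau$ implies $\psi\le\delta$.*

*Proof* By compactness, all sufficiently small $\tau>0$ are valid. Quantifier elimination describes the valid values by univariate polynomials of polynomial size. Cauchy's root bound gives a positive rational of polynomial length below all their positive roots, and this number is valid. □

In the same way, one computes a bound for any bounded semialgebraic function. For a continuous semialgebraic $f$ on a box, Proposition 2 gives a *$\delta$-modulus*, meaning a rational $h>0$ such that $\|u-u'\|_\infty\le h$ implies $|f(u)-f(u')|\le\delta$.

### 2.2 Two estimates of measure

**Proposition 3** *Let $\alpha$ be a nonzero integer polynomial in $j$ variables, of degree at most $D$, and let $0<\eta<1$. Then*

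$$\operatorname{vol}\{x\in[0,1]^j:|\alpha(x)|<\eta^{jD}\}\le 2jD\eta.$$

*Proof* For $j=0$ the set is empty. For $j\ge1$, regard $\alpha$ as a polynomial in $x_j$. By induction, its leading coefficient has modulus at least $\eta^{(j-1)D}$ outside a set of measure $2(j-1)D\eta$. For the remaining points, factor $\alpha$ over $\mathbb C$. Then $|\alpha|\ge\eta^{jD}$ unless $x_j$ is within $\eta$ of one of at most $D$ roots. This excludes a further measure of at most $2D\eta$. □

The second estimate is an elementary relative of Davenport's lattice point bound [9].

**Proposition 4** *Let $E\subset\mathbb R^k$ be a Borel set meeting every axis-parallel line in at most $K$ intervals, possibly reduced to points. Let $Q$ be a cube of side $h$, and take in $Q$ a product grid with $\nu$ points per axis and spacing $h/\nu$. The fraction of grid points in $E$ is at most $\operatorname{vol}(E\cap Q)/h^k+kK/\nu$.*

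*Proof* An interval of length $\ell$ contains at most $\ell\nu/h+1$ points of a one-dimensional grid. On each axis-parallel segment of $Q$, the grid average of the indicator of $E$ therefore exceeds its integral average by at most $K/\nu$. Using Fubini's theorem, replace the $k$ grid averages by integral averages one at a time. □

## 3 Decomposition induced by piecewise polynomial approximation

### 3.1 Approximating one semialgebraic function

We interpolate in the last variable, on intervals that shrink geometrically toward the real parts of the singularities. The positions of these intervals and the values at their nodes are semialgebraic functions of the other variables, so both can be approximated by induction.

**Theorem 1** *Fix $k\ge0$. Given a bounded semialgebraic function $g:[0,1]^k\to\mathbb R$ and a tolerance $\delta$, one can compute in polynomial time a piecewise polynomial $\tilde g$ with*

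$$\operatorname{vol}\{|g-\tilde g|>\delta\}\le\delta.$$

*Proof* For $k=0$ we approximate one algebraic number. Let $k\ge1$, assume the result for $k-1$, and write the variables as $(x,t)\in[0,1]^{k-1}\times[0,1]$.

It suffices to compute a list of polynomials such that, at each point outside a set of measure $\delta$, some member is within $\delta$ of $g$. Indeed, Proposition 1(i) describes the set where each member has this property. We then let $\tilde g$ be the first such member, or zero if there is none.

*Step 1: the singularities.* The graph of $g$ has empty interior. Each of its points is therefore a zero of some nonzero polynomial in its description. Taking the squarefree part of their product gives a nonzero integer polynomial $P$ with

$$P(x,t,g(x,t))=0\quad\text{on }[0,1]^k.$$

It has positive degree in its last variable $y$. Let $A(x,t)$ be its leading coefficient in $y$, and let $\alpha(x)$ be the leading coefficient of $A$ in $t$.

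Take a CAD adapted to the graph, with $y$ last. The function $g$ is continuous on each induced cell of the cube. The cells that are not open lie in the zero set of a nonzero integer polynomial $C(x,t)$, obtained from their descriptions as above. Since $P$ is squarefree, the polynomial

$$W(x,t):=t(1-t)\,A(x,t)\,C(x,t)\,\operatorname{Res}_y(P,\partial_yP)$$

is nonzero. Let $\beta(x)$ be its leading coefficient in $t$. Let $D$ bound the degrees of $P$ and $W$, and let $H$ be the sum of the absolute values of the coefficients of $P$.

For $\beta(x)\ne0$, define

$$\Sigma_x:=\{c\in[0,1]:W(x,c+\mathrm i d)=0\text{ for some }d\in\mathbb R\}.$$

This set contains $0$ and $1$ and has at most $D$ points. By quantifier elimination and a CAD, the set $\{(x,c):\beta(x)\neq0,\ c\in\Sigma_x\}$ is a union of polynomially many graphs. Extending them by zero, we compute semialgebraic functions $c_j:[0,1]^{k-1}\to[0,1]$ whose values at $x$ include every point of $\Sigma_x$.

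Put $\eta:=\delta/(4kD)$. Call $(x,t)$ *regular* if

$$\beta(x)\ne0,\qquad|\alpha(x)|\ge\eta^{kD},\qquad\rho:=\operatorname{dist}(t,\Sigma_x)\ge\eta.$$

By Proposition 3, the other points have measure at most $2(k-1)D\eta+2D\eta=\delta/2$.

*Step 2: holomorphic extension.* Fix a regular point. Because $0,1\in\Sigma_x$, the complex disc $|\tau-t|<\rho$ lies in the unit disc and contains no zero of $W(x,\cdot)$. On it, the roots of $P(x,\tau,\cdot)$ are simple and form holomorphic branches. The function $g(x,\cdot)$ is continuous on $(t-\rho,t+\rho)$, so it agrees there with one branch $G$.

Every root of $A(x,\cdot)$ is a root of $W(x,\cdot)$. Hence, for $|\tau-t|\le5\rho/8$,

$$|A(x,\tau)|\ge\eta^{kD}(3\eta/8)^D.$$

On this smaller disc, Cauchy's root bound gives

$$|G(\tau)|\le M:=1+H\eta^{-kD}(3/\eta)^D.\tag{3}$$

The number $M$ has polynomial length and does not depend on $(x,t)$.

*Step 3: interpolation.* Choose an integer $J\ge1$ of order $\log(M/\delta)$ with $2M(2/3)^{J+1}\le\delta/2$. Let $\xi_i:=-1/8+i/(4J)$ for $i=0,\dots,J$, and let $\ell_i$ be the corresponding Lagrange polynomials. On $[-1/8,1/8]$ we have $\sum_i|\ell_i|\le\Lambda_J:=(J+1)J^J$.

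Suppose that $(x,t)$ is regular, $0<h\le\rho$ and $|t-t_0|\le h/8$. We claim that

$$
\Big|g(x,t)-\sum_{i=0}^Jg(x,t_i)\,\ell_i\Big(\frac{t-t_0}{h}\Big)\Big|\le\frac\delta2,\tag{4}
$$

where, in the sum, $t_i$ denotes the node $t_0+h\xi_i$. All nodes lie within $h/4$ of $t$. By Hermite's remainder formula, the error equals

$$\frac1{2\pi\mathrm i}\oint_{|\tau-t_0|=h/2}\frac{G(\tau)}{\tau-t}\prod_{i=0}^J\frac{t-t_0-h\xi_i}{\tau-t_0-h\xi_i}\,d\tau.$$

The circle lies in the disc where (3) holds. It is at distance at least $3h/8$ from $t$ and from every node. The error is thus at most $\frac43M(2/3)^{J+1}$, which proves (4).

*Step 4: the list.* Apply the induction hypothesis to all the $c_j$, with errors at most $\eta/16$ outside sets of total measure at most $\delta/4$. Consider every pair $(T,h)$ with

$$h\in\{\eta(17/16)^l:l=0,1,\dots\}\cap(0,1],\qquad T(x)=c(x)\pm h,$$

where $c$ is any polynomial occurring in these approximations. There are polynomially many pairs. For each one, define

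$$g_i(x):=g(x,T(x)+h\xi_i),\qquad i=0,\dots,J,$$

with value zero if the last argument is outside $[0,1]$. These are bounded semialgebraic functions of $k-1$ variables, with descriptions of polynomial size.

Apply the induction hypothesis again. We obtain piecewise polynomials $\tilde g_i$ with errors at most $\delta/(2\Lambda_J)$, outside sets whose total measure, over all pairs and all $i$, is at most $\delta/4$. For each pair, put in the list every piece of the piecewise polynomial

$$\sum_{i=0}^J\tilde g_i(x)\,\ell_i\Big(\frac{t-T(x)}h\Big).\tag{5}$$

Now let $(x,t)$ be regular, with $x$ outside the exceptional sets of this step. This excludes a measure of at most $\delta$ in total. Write $t=c_j(x)\pm\rho$. Choose $h$ with $h\le\rho<17h/16$, and a listed polynomial $c$ with $|c(x)-c_j(x)|\le\eta/16$. With the same sign,

$$|t-T(x)|\le(\rho-h)+\eta/16\le h/8.$$

By (4), applied with center $T(x)$, and the choice of the $\tilde g_i$, the value of (5) is within $\delta$ of $g(x,t)$.

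The procedure makes polynomially many recursive calls, each of polynomial size. The recursion has fixed depth $k$, so the total time is polynomial. □

### 3.2 Uniform approximation of long sums

A set of small measure may contain the global minimizer, so it cannot be ignored. Continuity lets us remove it by small translations. A related device appears in neural network approximation [16].

**Proposition 5** *Fix $k$. Given bounded semialgebraic functions $g_1,\dots,g_N$ on $[0,1]^k$, a tolerance $\delta$ and a rational $h\in(0,1/2]$, one can compute in polynomial time a piecewise polynomial $\tilde f$ with the following property. If $h$ is a $\delta$-modulus of $f$ and $\sup|f-\sum_ig_i|\le\delta$, then $\sup|f-\tilde f|\le3\delta$.*

*Proof* By Theorem 1, compute $\tilde g_i$ so that

$$E:=\bigcup_i\{|g_i-\tilde g_i|>\delta/N\}$$

has measure at most $h^k/2$. The sum $\tilde g:=\sum_i\tilde g_i$ is a piecewise polynomial within $2\delta$ of $f$ outside $E$.

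Compute a description of $E$. If its degrees add up to $D'$, then $E$ meets each line in at most $K:=2D'+1$ intervals. Let $\nu:=2kK+1$ and

$$\Xi:=(h/\nu)\mathbb Z^k\cap[-h,h]^k.$$

Every $u\in[0,1]^k$ is a corner of a cube of side $h$ contained in $[0,1]^k$. By Proposition 4, some $\xi\in\Xi$ satisfies $u+\xi\in[0,1]^k\setminus E$. Order $\Xi$, and define $\tilde f(u):=\tilde g(u+\xi)$ for the first such $\xi$.

The set $\Xi$ has polynomial size, so $\tilde f$ is a piecewise polynomial computable in polynomial time. Its error is at most $2\delta+|f(u+\xi)-f(u)|\le3\delta$. □

### 3.3 The elimination theorem

Let each variable range over a compact interval with rational endpoints. *Expressions* are finite trees formed by three rules.

- **Composition.** If $E_1,\dots,E_r$ are expressions in variables $u$ ranging over a box $U$, and $\Phi:U\times\mathbb R^r\to\mathbb R$ is continuous and semialgebraic, then $\Phi(u,E_1(u),\dots,E_r(u))$ is an expression. The case $r=0$ gives the leaves.
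- **Aggregation.** The sum, minimum or maximum of any finite number of expressions is an expression.
- **Elimination.** The minimum, maximum or integral of an expression over one of its variables is an expression.

The *depth* is the height of the tree. The *width* is at most $k$ if every subexpression has at most $k$ free variables and every composition has $r\le k$. Neither the number of terms in an aggregation nor the total number of variables is restricted.

**Theorem 2** (Elimination). *Fix bounds on the depth and the width. Given an expression $E$ and a tolerance $\varepsilon$, one can compute in polynomial time:*

(i) *a bound on $|E|$ and an $\varepsilon$-modulus of $E$;*

(ii) *a piecewise polynomial $\tilde E$ with $\sup|E-\tilde E|\le\varepsilon$;*

(iii) *a rational point $u$ with $E(u)\le\min E+\varepsilon$.*

*Proof* After rescaling, all intervals are $[0,1]$. We use induction on the depth.

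(i) Minima, maxima and integrals preserve a common bound and a common modulus. For a sum of $N$ terms, add the bounds and take the smallest of the $(\varepsilon/N)$-moduli. For a composition, restrict $\Phi$ to a box containing the ranges of the $E_i$ with a margin of one. Compute a bound and an $\varepsilon$-modulus $\tau$ of $\Phi$ there. Then take the minimum of $\tau$ and the $\tau$-moduli of the $E_i$.

(ii) Put $\delta:=\varepsilon/3$. By (i) and Proposition 5, it suffices to compute bounded semialgebraic functions whose sum is uniformly within $\delta$ of $E$.

For a composition, approximate the $E_i$ to within a $\delta$-modulus $\tau<1$ of $\Phi$ and substitute. Proposition 1(i) describes the result.

For an aggregation of $N$ terms, approximate each to within $\delta/N$. The sum, minimum or maximum of the resulting piecewise polynomials has a description of polynomial size.

For an elimination, let $g(u,t)$ be a piecewise polynomial within $\delta$ of the argument. Then $\inf_tg$, $\sup_tg$ or $\int_0^1g\,dt$, as appropriate, is within $\delta$ of $E$. The first two are described by quantifier elimination. For the integral, take a CAD adapted to the pieces of $g$, with $t$ last. A cell of the form $\{(u,t):u\in C,\ l(u)<t<r(u)\}$ contributes

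$$\mathbf 1_C(u)\,\big[Q(u,r(u))-Q(u,l(u))\big],$$

where $Q$ is a polynomial antiderivative in $t$ of its piece. Each contribution is a bounded semialgebraic function with a computable description, and there are polynomially many.

At each level of the tree, the required number of digits and the size of the output grow polynomially. The depth is fixed, so the total time is polynomial.

(iii) Compute $\tilde E$ with error $\varepsilon/4$. Find a sample point of the nonempty semialgebraic set $\{\tilde E\le\inf\tilde E+\varepsilon/4\}$. Round it, inside the box, to within an $(\varepsilon/4)$-modulus of $E$. □

**Remark 1** A group of variables may also range over a nonempty rational polytope. It suffices to compose with the Euclidean projection from an enclosing box. This map is continuous, semialgebraic and onto, and it sends rational points to rational points.

**Example 1** For continuous semialgebraic data on boxes of fixed dimension, Theorem 2 covers

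$$\min_u\ \sum_{a\in\mathcal A}\ \min_{x}\int\min_{x'}\ f_a(u,x,\xi,x')\,d\xi.$$

No convexity is needed, and the distribution is continuous. Any fixed number of further stages or adversarial choices can be added.

### 3.4 Which sparsity patterns are tractable

Consider the problem

$$\min\Big\{\sum_jf_j(x)\ :\ g_i(x)\le0\text{ for all }i,\ \ x\in[-1,1]^N\Big\},\tag{6}$$

where each $f_j$ and $g_i$ is a continuous semialgebraic function of a listed subset of the variables. The *interaction graph* joins two variables if they occur in the same function. An *$\varepsilon$-solution* of a feasible instance is a point of the box that violates each constraint by at most $\varepsilon$ and exceeds the optimal value by at most $\varepsilon$.

A class of graphs has bounded treedepth exactly when its paths have bounded length [18, Chapter 6].

**Theorem 3** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider feasible instances of (6) with interaction graph in $\mathcal G$.*

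(i) *If $\mathcal G$ has bounded treedepth, an $\varepsilon$-solution can be computed in polynomial time.*

(ii) *Otherwise this task is NP-hard, even for quartic polynomials with no constraints other than the box.*

*Proof* (i) Let $M$ bound the absolute value of the objective. Add to it the terms $\Lambda\max\{g_i,0\}$, with $\Lambda:=(2M+1)/\varepsilon$. Every $\varepsilon$-minimizer of the penalized function on the box is an $\varepsilon$-solution.

Take a depth-first search forest of the graph. Its height is bounded, because its branches are paths. Each edge joins a vertex to an ancestor, so the variables of any term lie on one branch. Assign the term to its deepest variable. Define recursively

$$U_v:=(\text{sum of the terms assigned to }v)+\sum_{c\text{ child of }v}V_c,\qquad V_v:=\min_{x_v}U_v.$$

These are expressions of bounded depth and width, since $U_v$ depends only on $x_v$ and the ancestors of $v$.

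Going down from the roots, use Theorem 2(iii) to choose $x_v$ with $U_v-V_v\le\varepsilon/N$. Each choice depends on a bounded chain of earlier choices, so all bit lengths stay polynomial. By telescoping, the penalized value exceeds its minimum by $\sum_v(U_v-V_v)\le\varepsilon$.

(ii) Here $\mathcal G$ contains every path, and we use the familiar partial-sum reduction; compare [2, 6]. Given positive integers $a_1,\dots,a_N$ with sum $A$, minimize

$$x_0^2+x_N^2+\sum_{i=1}^N\big((x_i-x_{i-1})^2-(a_i/A)^2\big)^2.$$

If some signed sum $\sum_i\pm a_i$ vanishes, the minimum is zero. Conversely, suppose that a point has value at most $\theta^2$. Then $|x_0|,|x_N|\le\theta$, and each $|x_i-x_{i-1}|$ is within $A\theta$ of $a_i/A$. Hence some signed sum has modulus at most $A(NA+2)\theta$. It vanishes if $\theta=1/(2A(NA+2))$. A $\theta^2$-solution therefore decides Partition. □

## 4 Solving single-leader multi-follower games

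### 4.1 Decomposition across agents and scenarios

**Assumption 4** In (1)–(2), $\Pi\subset\mathbb R^q$ is a rational box, and all decision blocks lie in a rational box $\mathbb B\subset\mathbb R^n$.

(i) The functions $f_a^s$ and $A_a^s$, for $s\in\{0\}\cup\mathcal S$, are continuous and semialgebraic on $\mathbb B\times\Pi$. In the decision variable, $f_a^s$ is convex and $A_a^s$ is affine. The criterion $F$ is continuous and semialgebraic on $\Pi\times\mathbb R^m$.

(ii) The maps $X_a^0$ on $\Pi$, and $X_a^s$ on $\{(x^0,p):x^0\in X_a^0(p)\}$, are semialgebraic and continuous, with nonempty closed values. For each $p$, the feasible set of (1) is convex.

For bounded feasible sets, the continuity in (ii) follows from the blockwise Slater and rank conditions used in [4]. We do not assume that $F$ is convex or that responses are unique. A deterministic follower is the special case in which $X_a^0$ is a point and there is one scenario.

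To remove the constraints, take $w^0,w^s\in\mathbb B$ and set

$$x^0:=\operatorname{proj}_{X_a^0(p)}w^0,\qquad x^s:=\operatorname{proj}_{X_a^s(x^0,p)}w^s.\tag{7}$$

These maps are continuous by Berge's theorem. They involve a bounded number of variables, so Proposition 1(i) describes them. Write $x(w,p)$ for the resulting family of plans. It is feasible, and every feasible family arises in this way.

For $\pi\in[-1,1]^m$, let $c_a^s$ denote $f_a^s+\pi^\top A_a^s$ evaluated at (7). Define

$$v_a(p,\pi):=\min_{w^0}\Big\{c_a^0(w^0,p,\pi)+\sum_{s\in\mathcal S}\min_{w^s}c_a^s(w^0,w^s,p,\pi)\Big\}.\tag{8}$$

Then $v_a(p,0)$ is the optimal value of (1). The total optimality gap of a feasible family $x$ is

$$\operatorname{gap}(p,x):=\sum_{a\in\mathcal A}\big[f_a(x_a,p)-v_a(p,0)\big]\ge0.$$

Write $\|z\|_1=\max_{\pi\in[-1,1]^m}\pi^\top z$. The minimax theorem on the compact convex set of feasible families gives

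$$
\min_x\big\{\operatorname{gap}(p,x)+\|y(p,x)-y\|_1\big\}
=\max_{\pi\in[-1,1]^m}\Big\{\sum_{a\in\mathcal A}\big[v_a(p,\pi)-v_a(p,0)\big]-\pi^\top y\Big\}.\tag{9}
$$

Formula (8) separates the scenarios, and (9) separates the agents. The right-hand side of (9) is an expression whose depth and width depend only on $q,n,m$. We combine it with a value-function penalty in the spirit of [21].

**Algorithm 5** (Global decomposition).

**Input and initialization.** Given $\varepsilon$, compute a box $Y$ containing all aggregates and a bound $M$ for $|F|$ on $\Pi\times Y$. Compute an $(\varepsilon/2)$-modulus $\tau\le\varepsilon$ of $F$ there, and put $\Lambda:=(2M+1)/\tau$. With $x=x(w,p)$, define

$$\Psi(p,y,w):=F(p,y)+\Lambda\big[\operatorname{gap}(p,x)+\|y(p,x)-y\|_1\big].$$

Let $N:=1+|\mathcal A|(1+|\mathcal S|)$. Fix rational grids in the boxes, with mesh at most an $\varepsilon/(4N)$-modulus of $\Psi$. The grids are used only for rounding.

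**Step 1: Price.** Minimize $\min_w\Psi$ over $(p,y)$ to accuracy $\varepsilon/(4N)$. Round the result to the grid and fix it.

**Step 2: Plans.** Visit all blocks $w_a^0$, and then all blocks $w_a^s$. For each block, consider the minimum of $\Psi$ over the later blocks. Minimize this function of the current block to accuracy $\varepsilon/(4N)$, round to the grid and fix the block.

**Output.** Return $p$ and $w$, which specify the plans $x=x(w,p)$.

Part (i) below uses the customary notion of an $\varepsilon$-optimal bilevel solution [17].

**Theorem 6** *Fix $q,n,m$, and let Assumption 4 hold.*

(i) *Algorithm 5 runs in polynomial time. Its plans are exactly feasible and satisfy*

$$\operatorname{gap}(p,x)\le\varepsilon,\qquad F(p,y(p,x))\le V^*+\varepsilon.$$

(ii) *Suppose also that each $f_a^0(\cdot,p)$ is strictly convex on $X_a^0(p)$, and that $f_a^s(\cdot,p)$ has a unique minimizer on $X_a^s(x^0,p)$ for every $s\in\mathcal S$, $p\in\Pi$ and $x^0\in X_a^0(p)$. Then the response $\bar x(p)$ is unique, and one can compute in polynomial time a rational $p$ with*

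$$F(p,y(p,\bar x(p)))\le V^*+\varepsilon.$$

*Proof* (i) A modulus of $\Psi$ is obtained from moduli of the data, of the maps (7) and of the expressions (8). Every partial minimum of $\Psi$ has the same modulus.

By (9), the function in Step 1 is an expression of bounded depth and width. The same is true in Step 2. Indeed, fixing $w_a^0$ fixes $x_a^0$, and then fixing $w_a^s$ fixes $x_a^s$. The remaining feasible set is still convex. Thus (9) holds with the corresponding minimizations omitted from $v_a(p,\pi)$ and with the subtracted constants $v_a(p,0)$ unchanged.

Theorem 2(iii) therefore performs each step. All substituted values lie on grids fixed in advance, so all $N$ calls have polynomial size.

Each step loses at most $\varepsilon/(2N)$. A solution of (2) shows that $\min\Psi\le V^*$. Hence the output satisfies

$$\Psi(p,y,w)\le V^*+\varepsilon/2.$$

It follows that $F(p,y)\le V^*+\varepsilon/2$ and

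$$\operatorname{gap}(p,x)+\|y(p,x)-y\|_1\le(2M+1)/\Lambda=\tau.$$

The choice of $\tau$ gives both inequalities.

(ii) Fix a follower and omit its index. Let $x$ be a feasible plan with gap at most $\sigma$, and let $\bar x$ be optimal. Their midpoint is feasible, so

$$f(x,p)+f(\bar x,p)-2f\big((x+\bar x)/2,p\big)\le\sigma.$$

By convexity, each block contributes a nonnegative amount to the left-hand side. The contribution $\varphi^0$ of the first stage is thus at most $\sigma$.

Let $Q^s(x^0,p)$ be the optimal value of scenario $s$, a continuous semialgebraic function. The decision $x^s$ is $\sigma$-optimal given $x^0$, and $\bar x^s$ is optimal given $\bar x^0$. Therefore

$$\varphi:=\varphi^0+\big[f^s(x^s,p)-Q^s(x^0,p)\big]+\big[f^s(\bar x^s,p)-Q^s(\bar x^0,p)\big]\le2\sigma.$$

View $\varphi$ as a function on the compact set of feasible tuples $(p,x^0,x^s,\bar x^0,\bar x^s)$. It is continuous, semialgebraic and nonnegative. By the added hypotheses, it vanishes only if $x^0=\bar x^0$ and $x^s=\bar x^s$. Taking $\sigma=0$ proves uniqueness.

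Proposition 2, applied for each follower and scenario, gives a $\sigma$ of polynomial length for which all blocks of $x$ and $\bar x(p)$ are as close as prescribed. Using moduli of the $A_a^s$ and of $F$, choose $\sigma\le\varepsilon/2$ so that the two values of the leader's criterion differ by at most $\varepsilon/2$. Now apply (i) with tolerance $\sigma$. □

For deterministic followers, the hypothesis of (ii) is just the uniqueness of responses assumed in [4].

### 4.2 The role of the assumptions

**Example 2** Convexity of the followers cannot be dropped unless P = NP. Let follower $i$ minimize $x_i(1-x_i)$ on $[0,1]$, and let the leader minimize $|\sum_ia_ix_i-a_0|$ for given positive integers $a_i$. For $\varepsilon<1/(1+2\sum_{i\ge1}a_i)$, rounding a solution as in Theorem 6(i) decides Subset Sum.

**Example 3** For two-stage followers, extending part (ii) to all unique responses would settle the sum-of-square-roots problem, which is not known to be in P. Take positive integers with $\sum_s\sqrt{a_s}\ne a_0$. Let one follower minimize $-a_0x^0+\sum_s\sqrt{a_s}\,x^s$ subject to $x^s=x^0\in[0,1]$. Its response is unique. If the leader minimizes $p(1-2x^0)$ over $p\in[0,1]$, any $1/4$-optimal price reveals the sign of $\sum_s\sqrt{a_s}-a_0$.

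## 5 Decomposition of stochastic equilibrium problems

### 5.1 Stochastic Walrasian equilibrium

In the model of [4, 11] there is a price vector for every scenario, so Theorem 6 does not apply when $|\mathcal S|$ grows. We instead eliminate the second-stage prices.

There are $n$ goods and $r$ production activities in total. Activity $i$ belongs to agent $a(i)$. At level $z_i\ge0$, it uses the bundle $z_iB_i^0$ in the first stage and delivers $z_iB_i^s$ in scenario $s$. The net endowments are

$$\omega_a^0(z):=e_a^0-\sum_{i:a(i)=a}z_iB_i^0,\qquad\omega_a^s(z):=e_a^s+\sum_{i:a(i)=a}z_iB_i^s.$$

Each agent maximizes $\mathrm{CES}_a^0(x^0)+|\mathcal S|^{-1}\sum_s\mathrm{CES}_a^s(x^s)$ over nonnegative consumptions and its own activity levels. In every state $s\in\{0\}\cup\mathcal S$, its budget is $(p^s)^\top x^s=(p^s)^\top\omega_a^s(z)$. The utilities have the form

$$\mathrm{CES}(x)=\Big(\sum_j\gamma_j^{1/b}x_j^{(b-1)/b}\Big)^{b/(b-1)}.$$

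**Assumption 7** The data are rational. The vectors $e_a^s$, $\gamma_a^s$ and $B_i^0$ are strictly positive, and $B_i^s\ge0$ for $s\in\mathcal S$. Agent $1$ has no activity. The elasticity $b$ is common to all agents and states, with $b\ge1/2$ and $b\ne1$.

At prices $p>0$ and wealth $p^\top\omega\ge0$, the demand of an agent is

$$x_j=\frac{\gamma_jp_j^{-b}\,p^\top\omega}{\sum_l\gamma_lp_l^{1-b}}.\tag{10}$$

Its utility is $p^\top\omega/P(p)$, where $P(p):=(\sum_l\gamma_lp_l^{1-b})^{1/(1-b)}$. Let $\zeta^s(p,z)$ be the total demand minus the total net endowment in state $s$. Walras' law states that $p^\top\zeta^s(p,z)=0$.

An agent's utility is affine in its activity levels. The coefficient of $z_i$ is

$$R_i:=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\varrho_i^s(p^s)-\varrho_i^0(p^0),\qquad\varrho_i^s(p):=\frac{p^\top B_i^s}{P_{a(i)}^s(p)}.\tag{11}$$

The affordable levels form the set

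$$Z(p^0):=\{z\ge0:(p^0)^\top\omega_a^0(z)\ge0\text{ for all }a\}.$$

It is a product of simplices whose vertices depend continuously on $p^0$. It lies in $\bar Z:=[0,\bar z]^r$, where $\bar z$ is the largest entry of the $e_a^0$ divided by the smallest entry of the $B_i^0$. The total utility lost by choosing $z$ is

$$G(p^0,z,R):=\max_{z'\in Z(p^0)}R^\top(z'-z).$$

An *$\varepsilon$-equilibrium* consists of positive prices and $z\in Z(p^0)$ such that $G\le\varepsilon$ and $\|\zeta^s(p^s,z)\|_1\le\varepsilon$ in every state. For $\varepsilon=0$ this is an exact equilibrium.

We first bound the prices from below. If $p$ lies in the unit simplex and $p_j$ is its smallest coordinate, (10) shows that agent $1$ demands at least

$$c\,p_j^{-\min\{b,1\}}\ge c\,p_j^{-1/2},\qquad c:=\min_s\frac{(\min_l\gamma_{1l}^s)(\min_le_{1l}^s)}{\sum_l\gamma_{1l}^s},$$

units of good $j$. Choose a rational $\vartheta\in(0,1/n)$ of polynomial length such that $c\,\vartheta^{-1/2}$ exceeds the total net endowment of every good, in every state and for every $z\in\bar Z$. Put

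$$\Delta:=\Big\{p:\ p_j\ge\vartheta\text{ for all }j,\ \ \sum_jp_j=1\Big\}.$$

**Proposition 6** *Under Assumption 7, there is an equilibrium with all prices in $\Delta$. For each $s\in\mathcal S$ and $z\in\bar Z$, the function $\zeta^s(\cdot,z)$ has a zero in $\Delta$.*

*Proof* On $\Delta^{1+|\mathcal S|}\times\bar Z$, replace each $p^s$ by the maximizers over $\Delta$ of the linear function with gradient $\zeta^s(p^s,z)$. Replace $z$ by the maximizers of $R^\top z'$ over $Z(p^0)$. Here we use formula (10) even if the wealth is negative. Kakutani's theorem gives a fixed point. There $z\in Z(p^0)$, so all demands are nonnegative.

Fix a state. Every good with price above $\vartheta$ has maximal excess demand. Every good with price $\vartheta$ has positive excess demand, by the choice of $\vartheta$. If a good of the second kind existed, all excess demands would be positive, contradicting Walras' law. Hence all excess demands are equal, and Walras' law makes them zero.

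The same argument for one scenario, with $z$ fixed, proves the second assertion. □

### 5.2 Eliminating the second-stage markets

We need a quantitative form of uniqueness for markets with arbitrarily many agents. The proof bounds the distance between two approximate equilibria using one agent alone. For $b<1$ it uses the convexifying substitution of Codenotti, McCune, Penumatcha and Varadarajan [7]. For $b>1$ it uses the classical gross substitutes argument.

**Proposition 7** *Fix $n$ and $b$, and let Assumption 7 hold. Given $\delta$, one can compute in polynomial time a rational $\tau>0$ such that, for all $s\in\mathcal S$, $z\in\bar Z$ and $p,p'\in\Delta$,*

$$\|\zeta^s(p,z)\|_1\le\tau\ \text{ and }\ \|\zeta^s(p',z)\|_1\le\tau\quad\Longrightarrow\quad\|p-p'\|_\infty\le\delta.$$

*Proof* We omit $s$ and $z$. All $\omega_a$ are positive, and $\omega_1=e_1$ does not depend on $z$.

Suppose first that $1/2\le b<1$. Put $\sigma_j:=p_j^b$ and

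$$N_a(\sigma):=\Big(\sum_l\omega_{al}\sigma_l^{1/b}\Big)^b,\qquad D_a(\sigma):=\Big(\sum_l\gamma_{al}\sigma_l^{(1-b)/b}\Big)^{b/(1-b)}.$$

With $h_a:=N_a^{1/b}D_a^{1-1/b}$, formula (10) becomes

$$\sigma_j\zeta_j(p)=\sum_a\gamma_{aj}h_a(\sigma)-\sigma_j\sum_a\omega_{aj}.\tag{12}$$

By Minkowski's inequality, $N_a$ is subadditive, strictly so on nonproportional vectors. Since $0<(1-b)/b\le1$, the function $D_a$ is superadditive. The map $(N,D)\mapsto N^{1/b}D^{1-1/b}$ is convex and positively homogeneous, strictly increasing in $N$ and decreasing in $D$. It follows that $h_a$ is subadditive, strictly so on nonproportional vectors.

Let $\sigma'$ correspond to $p'$. Let $p''$ be the unnormalized price corresponding to $\sigma'':=\sigma+\sigma'$. Define

$$\varphi(p,p'):=h_1(\sigma)+h_1(\sigma')-h_1(\sigma'')\ge0.$$

By (12), for every $j$,

$$\sigma_j''\zeta_j(p'')\le\sigma_j\zeta_j(p)+\sigma_j'\zeta_j(p')-\gamma_{1j}\varphi(p,p').$$

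Walras' law at $p''$ makes the left-hand side nonnegative for some $j$. Hence $\varphi(p,p')\le2\tau/\min_j\gamma_{1j}$. On $\Delta^2$, the function $\varphi$ is continuous and semialgebraic, and it vanishes only on the diagonal. Proposition 2 gives $\tau$.

Now suppose that $b>1$. Choose $j$ maximizing $p_j/p_j'$, and rescale $p'$ to a vector $p''\ge p$ with $p_j''=p_j$. By (10), every agent demands at least as much of good $j$ at $p''$ as at $p$, and strictly more if $p\ne p'$. Demands at $p''$ and $p'$ agree. Thus the increase in the demand of agent $1$ is at most $\zeta_j(p')-\zeta_j(p)\le2\tau$. For each $j$, apply Proposition 2 to this increase on the compact set of pairs for which $p_j/p_j'$ is maximal.

In both cases, take the smallest $\tau$ over the scenarios. □

In particular, $\zeta^s(\cdot,z)$ has a unique zero $\bar p^s(z)$ in $\Delta$.

**Theorem 8** *Fix the number $n$ of goods, the total number $r$ of activities and the elasticity $b$. Under Assumption 7, a rational $\varepsilon$-equilibrium can be computed in polynomial time, for any numbers of agents and scenarios.*

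*Proof* Choose $\delta$ with $r\bar z\delta\le\varepsilon/4$. Changing each $R_i$ by at most $\delta$ then changes $G$ by at most $\varepsilon/4$.

Compute $M\ge1$ with $0\le\varrho_i^s\le M$ on $\Delta$. By Proposition 7 and moduli of the $\varrho_i^s$, compute $\tau\le\varepsilon$ such that, for $s\in\mathcal S$ and $p\in\Delta$,

$$\|\zeta^s(p,z)\|_1\le\tau\quad\Longrightarrow\quad|\varrho_i^s(p)-\varrho_i^s(\bar p^s(z))|\le\delta\ \text{ for all }i.\tag{13}$$

Define

$$\hat\varrho_i^s(z):=\min_{p\in\Delta}\Big\{\varrho_i^s(p)+\frac M\tau\|\zeta^s(p,z)\|_1\Big\}.$$

The choice $p=\bar p^s(z)$ gives $\hat\varrho_i^s(z)\le\varrho_i^s(\bar p^s(z))\le M$. Every minimizer therefore satisfies the premise of (13), and

$$|\hat\varrho_i^s(z)-\varrho_i^s(\bar p^s(z))|\le\delta.\tag{14}$$

Let $\hat R(p^0,z)$ be given by (11), with $\hat\varrho_i^s(z)$ in place of $\varrho_i^s(p^s)$ for $s\in\mathcal S$. For $p^0\in\Delta$ and $w\in\bar Z$, put $z:=\operatorname{proj}_{Z(p^0)}w$ and

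$$T(p^0,w):=\|\zeta^0(p^0,z)\|_1+G\big(p^0,z,\hat R(p^0,z)\big).$$

This function is formed by sums over agents, minimizations over $\Delta$, sums over scenarios and compositions of bounded arity. By Remark 1, it is an expression whose depth and width depend only on $n$ and $r$.

Both terms of $T$ are nonnegative. At the equilibrium of Proposition 6, inequality (14) gives $T\le\varepsilon/4$. Theorem 2 therefore finds rational $(p^0,w)$ with $T\le\varepsilon/2$. The point $z$ is rational, being the projection of a rational point onto a rational polytope.

For each scenario, apply Theorem 2 to $\|\zeta^s(\cdot,z)\|_1$, whose minimum is zero. This gives a rational $p^s\in\Delta$ with value at most $\tau$. All markets now clear to within $\varepsilon$. By (13) and (14), each coefficient $R_i$ at these prices is within $2\delta$ of $\hat R_i$. Hence $G(p^0,z,R)\le\varepsilon/2+\varepsilon/2=\varepsilon$. □

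## 6 Concluding remarks

For semialgebraic blocks of bounded dimension, decomposition across agents and scenarios yields global guarantees at a cost polynomial in the number of digits. These are complexity results. The exponents grow quickly with the depth and the width, and we make no claim that the algorithms are practical. The depth cannot be left unbounded unless P = NP, since the problem in Theorem 3(ii) is an expression of width two.

The guarantees concern values, optimality gaps and market clearing. We do not claim that the computed price is close to an exact optimal or equilibrium price.

Theorem 8 bounds the total number of activities, whereas the model of [4] allows every agent to produce. It also stops at $b=1/2$. Below that value a spot market can have several isolated equilibria, so Proposition 7 fails, and exchange economies with many goods become PPAD-hard [5]. Our results make no assertion in that range.
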